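# On-the-fly Synthesis for LTL over Finite Traces: The Second Exponential Depends Only on Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Li, Zhu, Sun, Li, Pu and Vardi solve LTL$_f$ synthesis on the fly in $O(2^{|\mathcal X\cup\mathcal Y|}\cdot 2^{2^n})$ steps, where $n$ is the number of temporal subformulas of a specification in negation normal form. We show that the factor $2^{2^n}$ can be replaced by $2^{\min\{2^n,\;2^w n^{O(1)}\}}$. The *width* $w\ge1$ counts the leaves of the tree of nested Until and Release operators, and it can equal one at any nesting depth. Synthesis therefore takes singly exponential time for specifications of constant or logarithmic width. The bound holds for the unmodified progression automaton, and rests on a counting theorem for monotone computations on trees. For system-first realizability, we also prove that width one is already EXPTIME-complete and that, unconditionally, $2^w$ cannot be replaced by $2^w/w^{\omega(1)}$.

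## 1 Introduction

Reactive synthesis asks for a controller that meets a specification whatever its environment does. For Linear Temporal Logic over finite traces (LTL$_f$), the problem is 2EXPTIME-complete [9]. The usual solution translates the specification into a deterministic automaton and plays a reachability game on it.

Xiao et al. [16] interleave these two steps. They generate states by formula progression and stop once the winner is known. Their main theorem states that this procedure is correct and takes
$$O\big(2^{|\mathcal X\cup\mathcal Y|}\cdot 2^{2^{n}}\big)$$
steps, where $\mathcal X,\mathcal Y$ are the input and output variables and $n$ is the number of temporal subformulas. The double exponential comes from counting all Boolean functions of these subformulas. Later progression-based procedures are bounded in the same way [1, 10]. This count charges every literal, every Next operator and every level of nesting to the top exponent. Which of them actually belong there?

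We show that it suffices to charge for branching. Arrange the Until and Release operators in a forest according to their nesting. The *width* $w$ is the largest number of leaves in one of its trees, after identical siblings are merged (Definition 4.1). For formulas in negation normal form, we prove that the automaton of [16] has at most
$$2^{\,2^{w}\,n^{O(1)}}$$
states. For example, $\chi_0=p$ and $\chi_{i+1}=\mathcal G\big(a_i\vee\bigcirc(\chi_i\,\mathcal U\,b_i)\big)$ define formulas of width one in which Until and Release alternate without limit. For them the bound drops by a full exponential.

The proof reads a trace backwards. Each Until or Release subformula then behaves as a one-bit register, updated monotonically from its children. We show that a tree of $u$ such registers with $\ell$ leaves computes only $2^{2^\ell u^{O(1)}}$ functions of its initial contents, however long it runs.

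**Origin of the Results.** The automaton and its game are taken from [16], and the game-solving loop is standard. Other borrowed ideas are credited in Section 7. Our contributions, for negation normal form and system-first semantics, are:

- the counting theorem for trees (Theorem 3.8) and the resulting state bound (Theorem 4.3);
- the improved bound for on-the-fly synthesis (Theorem 5.1), which gives EXPTIME membership for logarithmic width and time $2^{O(1.19^{|\varphi|})}$ for every formula $\varphi$, when $\mathcal F$ and $\mathcal G$ are written out in measuring its length (Corollary 5.2);
- lower bounds showing that the dependence on width is optimal up to a polynomial factor in the exponent (Theorem 6.2).

## 2 Preliminaries

All intervals consist of integers, and logarithms have base two. For a finite trace $\rho$, we write $\rho[i]$ for its letter at position $i\ge0$ and $\rho_i$ for the suffix starting there. The empty trace is $\epsilon$.

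### 2.1 LTL$_f$ Synthesis

Formulas are in negation normal form:
$$\varphi::= tt\mid f\!f\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\bullet\varphi\mid\varphi\,\mathcal U\,\varphi\mid\varphi\,\mathcal R\,\varphi .$$
They have the usual semantics on nonempty finite traces, with $\bigcirc$ the strong and $\bullet$ the weak Next. We abbreviate $\mathcal F\varphi=tt\,\mathcal U\,\varphi$ and $\mathcal G\varphi=f\!f\,\mathcal R\,\varphi$. The length $|\varphi|$ is the number of nodes in the syntax tree for this grammar.

A *fixpoint formula* is one whose root is $\mathcal U$ or $\mathcal R$. The set $\mathsf{tcl}(\varphi)$ of *temporal subformulas* consists of the literals, Next formulas and fixpoint formulas in $\varphi$. We write $n=|\mathsf{tcl}(\varphi)|$ and assume $n\ge2$.

A specification $(\varphi,\mathcal X,\mathcal Y)_{Moore}$ divides the variables into inputs $\mathcal X$ and outputs $\mathcal Y$. We discard variables absent from $\varphi$, so $|\mathcal X\cup\mathcal Y|\le n$. In each round the system chooses $Y\subseteq\mathcal Y$ and then the environment chooses $X\subseteq\mathcal X$. The specification is *realizable* if the system has a strategy under which every play has a prefix satisfying $\varphi$.

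### 2.2 The Progression Automaton

Put $\mathsf{fp}(\chi,\epsilon)=\chi$. For nonempty $\rho$, the map $\mathsf{fp}(\cdot,\rho)$ fixes the constants, commutes with $\wedge$ and $\vee$, and sends a literal to its truth value in $\rho[0]$. Furthermore,
$$\begin{aligned}
\mathsf{fp}(\bigcirc\chi,\rho)=\mathsf{fp}(\bullet\chi,\rho)&=\mathsf{fp}(\chi,\rho_1),\\
\mathsf{fp}(\chi\,\mathcal U\,\chi',\rho)&=\mathsf{fp}(\chi',\rho)\vee\big(\mathsf{fp}(\chi,\rho)\wedge\mathsf{fp}(\chi\,\mathcal U\,\chi',\rho_1)\big),\\
\mathsf{fp}(\chi\,\mathcal R\,\chi',\rho)&=\mathsf{fp}(\chi',\rho)\wedge\big(\mathsf{fp}(\chi,\rho)\vee\mathsf{fp}(\chi\,\mathcal R\,\chi',\rho_1)\big).
\end{aligned}\tag{1}$$

Write $\chi\sim\chi'$ if the two formulas define the same Boolean function when their outermost temporal subformulas are treated as independent variables. Let $S(\varphi)$ be the set of $\sim$-classes of all formulas $\mathsf{fp}(\varphi,\rho)$. The automaton $\mathcal A_\varphi$ has state set $S(\varphi)$ and starts in the class of $\varphi$. On a letter $\sigma$ it moves from $s$ to $\mathsf{fp}(s,\sigma)$, and this transition is accepting if $\sigma\models s$.

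Say that $Y$ *secures* a set $E$ of states from $s$ if, for every $X$, the transition from $s$ on $X\cup Y$ is accepting or leads into $E$.

**Theorem 2.1** ([16, Sections 3 and 4]). *Every state of $\mathcal A_\varphi$ is a Boolean function of $\mathsf{tcl}(\varphi)$, so $|S(\varphi)|\le 2^{2^n}$. Let $SWin$ be the least set $E$ that contains every state from which some $Y$ secures $E$. Then $(\varphi,\mathcal X,\mathcal Y)_{Moore}$ is realizable iff the initial state belongs to $SWin$.*

## 3 Tree Programs

This section proves the counting theorem. It does not refer to temporal logic.

### 3.1 What a Tree Program Is

**Definition 3.1** (Tree Program). A *program* of length $m\ge1$ on a rooted tree $T$ assigns a monotone Boolean function $h_{x,t}$, called a *gate*, to each node $x$ and time $t\in[1,m]$. On input $v\in\{0,1\}^T$, the *row* $f_x$ of $x$ is given by
$$f_x(0)=v_x,\qquad f_x(t)=h_{x,t}\big(f_x(t-1),\,(f_y(t))_{y\text{ child of }x}\big).$$
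The program *computes* the function $v\mapsto f_{\rm root}(m)$. Let $N(T)$ be the number of functions computed by programs on $T$, over all lengths.

Once the children's values are fixed, a gate is a monotone map on one bit. It is thus either the identity or a constant, and in the latter case we call it a *reset*. We repeatedly use the following fact.

> **(R)** If two rows undergo the same one-bit maps during an interval, then neither changes before the first reset in that interval, and they agree from that reset to the end of the interval.

A program is *reduced* if every gate maps $(0,\dots,0)$ to $0$ and $(1,\dots,1)$ to $1$.

**Lemma 3.2.** *Every nonconstant function computed by a program on $T$ is computed by a reduced program on $T$.*

*Proof.* Call $(x,t)$ trivial if $f_x(t)$ does not depend on the input. Replace the gate of each trivial pair by the projection to its first argument. In every other gate, hard-wire the original values of the trivial arguments. By induction on the order of evaluation, nontrivial pairs keep their values. The value of a nontrivial pair is a nonconstant monotone function of the input, so it is $0$ on the all-zero input and $1$ on the all-one input. Hence the new program is reduced. ∎

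### 3.2 How to Handle Subtrees with Few Leaves

Fix a reduced program. Let the subtree of $x$ have $u_x$ nodes and $\ell_x$ leaves. A *label* of $x$ is an assignment $a\in\{0,1\}^{\ell_x}$ to these leaves. The *track* $\tau_{x,a}$ is the row of $x$ when the leaves start with $a$ and every other node starts with the conjunction of the leaves below it. In this run, each child of $x$ has as its row the track of the restricted label. Tracks are monotone in $a$. The tracks of the labels $\mathbf 0$ and $\mathbf 1$ are constantly $0$ and $1$.

We shall cut time into few intervals, on each of which every row is a track. To this end we record the possible reasons for a row to change.

**Definition 3.3** (Dictionary). A *piece* for $x$ is a triple $(a,p,q)$, where $a$ is a label and $1\le p<q\le m+1$. A row *follows* it if the row equals $\tau_{x,a}$ on $[p,q)$. A *dictionary* for $x$ consists of a set $D$ of pieces and sets $W_0,W_1\subseteq[1,m+1]$ with the following property. Whenever a row of $x$ changes to the value $c$ at a time $t\in[2,m]$,

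- $t\in W_c$, or
- the row follows some $(a,p,q)\in D$ with $p\le t\le q$.

The *cost* of the dictionary is $2|D|+|W_0|+|W_1|$.

**Lemma 3.4.** *Suppose that $x$ has a dictionary of cost $\kappa$.*

1. *There is a partition of $[1,m]$ into at most $\kappa+1$ intervals, on each of which every row of $x$ equals some track.*
2. *There are partitions $\Pi_a$ of $[1,m]$, one for each label, with at most $2^{\ell_x}+3\kappa$ intervals in total, such that the following holds. For every row $f$ of $x$ and every $t\in[1,m]$, there is a label $a$ with $f=\tau_{x,a}$ on the interval of $\Pi_a$ containing $t$.*

*Proof.* Let $\Theta$ consist of $W_0\cup W_1$ and the endpoints $p,q$ of all pieces, so $|\Theta|\le\kappa$. Cut $[1,m]$ just before each time in $\Theta$, and let $J$ be a resulting interval. If a row is constant on $J$, it equals the track of $\mathbf 0$ or $\mathbf 1$ there. Otherwise it changes at some $t\in J\setminus\Theta$ with $t\geq 2$. It then follows a piece $(a,p,q)$ with $p<t<q$, and $J\subseteq[p,q)$. This proves (1).

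For (2), use this partition for the labels $\mathbf 0$ and $\mathbf 1$. For any other label, cut only at the endpoints of its own pieces. The same two cases give the required property, and there are at most $2\kappa+2|D|\le3\kappa$ cuts. ∎

The next lemma shows that nesting without branching adds only a constant to the cost.

**Lemma 3.5.** *If $y$ is the only child of $x$ and has a dictionary of cost $\kappa$, then $x$ has a dictionary of cost at most $\kappa+2$.*

*Proof.* Call $t$ a *$c$-time* if $h_{x,t}(1-c,c)=c$. Since the program is reduced, $h_{x,t}(c,c)=c$. So if $y$ has value $c$ at time $t$, then $x$ is reset to $c$ when $t$ is a $c$-time, and keeps its value otherwise. Let $\mathrm{nx}_c(s)$ be the first $c$-time $\ge s$, or $m+1$ if there is none.

From the dictionary $(D,W_0,W_1)$ of $y$ we build $(D',W'_0,W'_1)$. Put $\mathrm{nx}_c(s)$ into $W'_c$ for each $s\in W_c\cup\{1\}$. Then treat each $(a,p,q)\in D$ as follows.

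- If $\tau_{y,a}$ causes no reset of $x$ in $[p,q)$, put $\mathrm{nx}_c(q)$ into $W'_c$ for both values of $c$.
- Otherwise let $r$ be the first such reset, and set $b=\tau_{x,a}(q-1)$ and $e=\mathrm{nx}_{1-b}(q)$. Put $(a,r,e)$ into $D'$.

The cost grows by at most two. In the second case, if $f_y$ follows $(a,p,q)$ then $f_x$ follows $(a,r,e)$. Indeed, $f_x$ and $\tau_{x,a}$ agree on $[r,q)$ by (R), and neither can leave the value $b$ before time $e$.

Now let $f_x$ change to $c$ at a time $t\ge2$. Then $t$ is a $c$-time and $f_y(t)=c$. Let $s\ge1$ be least with $f_y=c$ on $[s,t]$. During this interval $x$ cannot leave the value $c$. Therefore
$$f_x=1-c\ \text{ on }[s-1,t),\qquad t=\mathrm{nx}_c(s).\tag{2}$$
If $s\in W_c\cup\{1\}$, then $t\in W'_c$. Otherwise $f_y$ changes at $s$ and follows some $(a,p,q)\in D$ with $p\le s\le q$. There are two cases.

- **$t<q$.** Then $\tau_{y,a}$ causes a reset at $t\in[p,q)$. So $f_x$ follows the piece $(a,r,e)$, and $r\le t\le e$.
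- **$t\ge q$.** By (2), $t=\mathrm{nx}_c(q)$ and $f_x(q-1)=1-c$. If the piece causes no reset, then $t\in W'_c$. If it causes one, then $f_x$ follows $(a,r,e)$ and $b=1-c$, so $t=e$.

Thus $(D',W'_0,W'_1)$ is a dictionary. ∎

**Lemma 3.6.** *For every node $x$, there is a partition of $[1,m]$ into at most $12^{\ell_x}u_x$ intervals, on each of which every row of $x$ equals some track.*

*Proof.* We construct dictionaries of cost $\kappa_x$ such that $\delta_x=\kappa_x/2^{\ell_x}$ satisfies
$$\delta_x+1\le 6^{\ell_x-1}u_x.\tag{3}$$
The lemma then follows from Lemma 3.4(1).

**Basis.** In a reduced program a leaf never changes, so the empty dictionary works.

**Induction.** If $x$ has a single child $y$, Lemma 3.5 gives $\delta_x\le\delta_y+1$, and (3) follows.

Suppose that $x$ has at least two children. A label $a$ of $x$ is a tuple $(a_y)_y$ of labels of the children. Let $\Pi_a$ be the common refinement of their partitions $\Pi_{a_y}$ from Lemma 3.4(2). Then
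$$\sum_a|\Pi_a|\le\sum_a\sum_y|\Pi_{a_y}|\le2^{\ell_x}\sum_y(1+3\delta_y).$$
For each $[p,q)\in\Pi_a$ in which the tracks $\tau_{y,a_y}$ cause a reset of $x$, take the piece $(a,r,q)$, where $r$ is the first such reset. Let $W_0=W_1=\emptyset$.

To see that this is a dictionary, let $f_x$ change at time $t$. Choose each $a_y$ by applying Lemma 3.4(2) to $f_y$ and $t$. On the interval $[p,q)\in\Pi_a$ containing $t$, all children agree with the chosen tracks. Time $t$ is a reset, so $r\le t$, and $f_x$ follows $(a,r,q)$ by (R).

Finally, $\ell_y\le\ell_x-1$ for every child, so
$$\delta_x+1\le1+\sum_y(2+6\delta_y)\le6\sum_y(\delta_y+1)\le6^{\ell_x-1}u_x.\qquad∎$$

### 3.3 How to Handle Subtrees with Many Leaves

Lemma 3.6 loses a constant factor at each branching node. To obtain base two, we shall apply it only to subtrees with logarithmically many leaves, and replace those subtrees by read-only bits. In the remaining tree, each node loses only a factor $1+2/u$.

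A *parameter program* is a tree program in which each node also owns a set of read-only input bits, its *parameters*. The gates of a node take its parameters as further arguments and are monotone in them. Different nodes own different parameters. The program computes a function of the initial values and the parameters, and need not be reduced.

**Lemma 3.7.** *Let $u\ge2$. Fix a tree with at most $u$ nodes and $\ell\le u$ parameters, in which every leaf owns at least $\log u$ parameters. The parameter programs on this tree compute at most $2^{O(2^\ell u^4)}$ functions.*

*Proof.* We fix a program of length $m$ and describe its function with $O(2^\ell u^4)$ bits.

*Step 1: tracks and rails.* In this proof, a *label* of $x$ is an assignment to the parameters in its subtree. Let $K_x\ge u$ be the number of labels. Descend from $x$ until the first node that does not have exactly one child, and call it $\beta(x)$. It may be $x$ itself. The *core* of $x$ is the set of parameters in the subtree of $\beta(x)$.

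For a label $a$ and a bit $c$, let $a^c$ be $a$ with its whole core set to $c$. Labels of this form are *rails*. The node $x$ has $2K_x/K_{\beta(x)}$ rails.

Let $\tau_{x,a}$ be the row of $x$ when the parameters are $a$ and each node starts with the conjunction of its core. As before, the children's rows in this run are the tracks of the restricted labels. The core of a descendant of $x$ is contained in the core of $x$. Hence in the run for $a^c$, every node of the subtree starts with $c$.

Fix an input, and call a label of $x$ *faithful* if it agrees with the actual parameters outside the core. If $a$ is faithful, monotonicity gives
$$\tau_{x,a^0}\le f_x\le\tau_{x,a^1},\qquad \tau_{x,a^0}\le\tau_{x,a}\le\tau_{x,a^1}.\tag{4}$$
In particular, $f_x(t)=c$ implies $\tau_{x,a^c}(t)=c$.

*Step 2: itineraries.* For the fixed input we define, bottom-up, two sequences $\lambda_x,\mu_x$ of faithful labels, indexed by $[1,m]$, such that
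$$f_x(t)=\tau_{x,\mu_x(t)}(t).\tag{5}$$
Let $\lambda_x(t)$ consist of the actual parameters of $x$ and the labels $\mu_y(t)$ of its children. This label is faithful: either $x$ has the same core as its only child, or the condition is empty.

A *block* of a sequence is a maximal interval on which it is constant. On a block $[p,q)$ of $\lambda_x$ with label $a$, the rows $f_x$ and $\tau_{x,a}$ undergo the same one-bit maps, by (5) for the children. Define $r=r_x(p,a)$ as follows.

- If $\tau_{x,a^0}(p-1)=\tau_{x,a^1}(p-1)$, then $r=p$.
- Otherwise $r$ is the first time $\ge p$ at which $\tau_{x,a}$ undergoes a reset, or $m+1$ if there is none.

The function $r_x$ does not depend on the input. Call $[p,\min(r,q))$ the *waiting part* of the block and $[r,q)$ its *tracking part*. Empty parts are ignored. On the waiting part, $f_x$ keeps the value $c=f_x(p-1)$, and we set $\mu_x=a^c$. On the tracking part, $f_x=\tau_{x,a}$ by (4) or (R), and we set $\mu_x=a$. Both choices are faithful and satisfy (5).

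We need two properties. Let $Z_x$ be the set of times at which a block of $\lambda_{\beta(x)}$ starts for some input.

**(a)** *If a waiting part starts at $p>1$ and $\mu_x(p-1)$ is a rail, then $\mu_x(p)=\mu_x(p-1)$.*

Let $a=\lambda_x(p)$. By faithfulness, $\mu_x(p-1)=a^{c'}$ for some $c'$. Since $r>p$, we have $\tau_{x,a^0}(p-1)=0$ and $\tau_{x,a^1}(p-1)=1$. Now (5) gives $f_x(p-1)=c'$, which proves (a).

**(b)** *If $\mu_x(q-1)$ is not a rail and $\mu_x(q)\neq\mu_x(q-1)$, then $q\in Z_x$.*

Time $q-1$ lies in a tracking part, which must end there. So $\lambda_x$ leaves the same non-rail label at time $q$. If $\beta(x)=x$, then $q\in Z_x$. Otherwise $\mu_y$ leaves a non-rail label at $q$, where $y$ is the only child of $x$. As $Z_y=Z_x$, property (b) follows by induction.

*Step 3: counting block starts.* Let $In(\lambda_x)$ and $Out(\lambda_x)$ be the sets of pairs $(p,a)$ and $(q,a)$, respectively, that come from a block $[p,q)$ of $\lambda_x$ with label $a$, over all inputs. Define $In(\mu_x)$ and $Out(\mu_x)$ likewise. For these four sets, write $\|\cdot\|$ for cardinality divided by $K_x$.

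At a leaf, $\|In(\lambda_x)\|=\|Out(\lambda_x)\|=1$. At any other node, a block of $\lambda_x$ can start or end only when a block of some child's $\mu_y$ does. Hence
$$\|In(\lambda_x)\|\le\sum_y\|In(\mu_y)\|,\qquad\|Out(\lambda_x)\|\le\sum_y\|Out(\mu_y)\|.\tag{6}$$
A block of $\mu_x$ that starts with a tracking part contributes $(r_x(p,a),a)$ for some $(p,a)\in In(\lambda_x)$. A block that starts with a waiting part has a rail as its label. It starts at a time in $Z_x$, by (a), (b) and $1\in Z_x$. Therefore
$$\|In(\mu_x)\|\le\|In(\lambda_x)\|+2|Z_x|/K_{\beta(x)}.\tag{7}$$

Let the subtree of $x$ have $k_x$ leaves and height $d_x$, and put $\theta=1+2/u$. We claim that
$$\|In(\lambda_x)\|\le k_x\theta^{d_x},\qquad\|In(\mu_x)\|\le k_x\theta^{d_x+1}.$$
Assume this below $x$. The first inequality holds at leaves and follows from (6) elsewhere. For the second, it suffices by (7) to show $|Z_x|/K_{\beta(x)}\le k_x\theta^{d_x}/u$. If $\beta(x)$ is a leaf, then $Z_x=\{1\}$ and $K_{\beta(x)}\ge u$. Otherwise each child $y$ of $\beta(x)$ has a sibling, so $K_{\beta(x)}\ge uK_y$. Summing over these children gives
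$$\frac{|Z_x|}{K_{\beta(x)}}\le\frac1u\sum_y\|In(\mu_y)\|\le\frac{k_x\theta^{d_x}}u .$$
This proves the claim. Since $\theta^u<8$, we obtain $\|In(\lambda_x)\|\le8u$.

*Step 4: counting block ends.* Let $(q,b)\in Out(\mu_x)$ with $q\le m$. If $q-1$ lies in a tracking part, then $(q,b)\in Out(\lambda_x)$. Otherwise $b$ is a rail, and by (a) a tracking part starts at $q$. In that case $q=r_x(p,a)$ and $b\in\{a^0,a^1\}$ for some $(p,a)\in In(\lambda_x)$. Adding the pairs with $q=m+1$ gives
$$\|Out(\mu_x)\|\le\|Out(\lambda_x)\|+16u+1 .$$
Together with (6), this yields $\|Out(\lambda_x)\|=O(u^2)$.

*Step 5: the description.* For each node $x$, record

- $(p,a,r_x(p,a))$ for every $(p,a)\in In(\lambda_x)$, and
- $(q,a,\tau_{x,a}(q-1))$ for every $(q,a)\in Out(\lambda_x)$.

Replace each time by its rank among all recorded times. There are $O(2^\ell u^3)$ records, and each now takes $O(\ell+\log u)=O(u)$ bits.

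Given an input, the records let us reconstruct all blocks bottom-up, with ranks as endpoints. The blocks of $\lambda_x$ come from the children and the parameters of $x$. Scan them in order, starting with $c=f_x(0)$. For a block $[p,q)$ with label $a$, look up $r=r_x(p,a)$. Together with $c$, this determines $\mu_x$ on the block. If $r<q$, replace $c$ by the recorded bit $\tau_{x,a}(q-1)$, and otherwise keep $c$. In both cases $c=f_x(q-1)$ afterwards. The final value of $c$ at the root is the output. ∎

### 3.4 How to Count All Tree Programs

**Theorem 3.8.** *If $T$ has $u$ nodes and $\ell$ leaves, then $\log N(T)=O(2^\ell u^{11})$.*

*Proof.* We may assume $u\ge3$. Apart from the two constant functions, Lemma 3.2 lets us count only reduced programs.

Call $x$ *small* if $2^{\ell_x}<u$, and *large* otherwise. All leaves are small, as are all descendants of small nodes. For a small node, Lemma 3.6 gives at most $u^5$ intervals. The common refinement over all small nodes has at most $u^6$ intervals, which we call *epochs*. During an epoch, every row of a small node equals one of its tracks from Section 3.2.

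Consider the map $\{0,1\}^T\to\{0,1\}^T$ that takes the values just before an epoch $J$ to the values at its end. We bound the number of possibilities for this map.

For a small node $x$, form a table indexed by the old value of $x$ and a label for each child. These data determine a word for $x$ on $J$. The table stores the last bit of this word and the least label whose track equals the word on $J$, or an arbitrary label if there is none. The tables take $O(u^3)$ bits in total. Evaluated bottom-up on the values of any run of the program, they give each small node's final value and a label whose track equals its row on $J$.

Next, replace each small child $y$ of a large node $x$ by $\ell_y$ parameters owned by $x$. When these parameters have value $a$, the gate $h_{x,t}$ reads $\tau_{y,a}(t)$ in place of $f_y(t)$. Tracks are monotone in $a$, so this defines a parameter program on the large nodes. With the labels supplied by the tables, it reproduces their rows on $J$. Each of its leaves is large and therefore owns at least $\log u$ parameters. By Lemma 3.7, the final value of each large node is given by one of $2^{O(2^\ell u^4)}$ functions.

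Thus $O(2^\ell u^5)$ bits describe the effect of an epoch on every run. Composing at most $u^6$ such descriptions gives the function of the program. ∎

## 4 Automata Size

### 4.1 Width

Let $\mathsf{top}(\chi)$ be the set of pairs $(k,\psi)$ such that the fixpoint formula $\psi$ has an occurrence in $\chi$ below exactly $k$ Next operators and below no fixpoint operator. For $\psi=\psi_1\,\mathcal U\,\psi_2$ or $\psi=\psi_1\,\mathcal R\,\psi_2$, let $\mathsf{ch}(\psi)=\mathsf{top}(\psi_1)\cup\mathsf{top}(\psi_2)$.

**Definition 4.1** (Skeleton and Width). The *skeleton* of a fixpoint formula $\psi$ is the tree $T_\psi$ whose root is marked $(0,\psi)$, and in which a node marked $(o,\chi)$ has one child marked $(o+k,\chi')$ for each $(k,\chi')\in\mathsf{ch}(\chi)$. The *width* of $\varphi$ is the largest number of leaves in the skeleton of a fixpoint subformula of $\varphi$. It is $1$ if there is no such subformula.

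Skeletons are trees, so a subformula used under different parents is counted once for each. The formula $\bigwedge_{i=1}^k\mathcal G(a_i\vee\mathcal Fb_i)$ has width $1$, whereas $\mathcal F\bigwedge_{i=1}^k(a_i\vee\mathcal Fb_i)$ has width $k$.

The subformulas along a branch of a syntax tree are distinct. Hence a branch of $\varphi$ contains at most $n$ temporal operators. If $\varphi$ has width $w$, each of its skeletons therefore has at most $nw$ nodes.

### 4.2 From Progression to Tree Programs

**Lemma 4.2.** *For every fixpoint subformula $\psi$ of $\varphi$, we have $|S(\psi)|\le2^{O(n^2)}N(T_\psi)$.*

*Proof.* There are $2^{O(n^2)}$ traces of length at most $n$. Consider a longer trace $\rho$ and put $m=|\rho|-n$. For a node $x$ marked $(o,\chi)$ and $t\in[0,m]$, define the formula
$$g_x(t)=\mathsf{fp}(\chi,\rho_{m-t+o}).$$
Then $g_{\rm root}(m)=\mathsf{fp}(\psi,\rho)$, and every $g_x(0)$ is determined by the last $n$ letters of $\rho$.

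Let $t\ge1$. Unfold $\chi$ once by (1), and unfold its operands down to constants, literals and fixpoint subformulas. Every position reached in the operands is at most $m-1+n<|\rho|$, so all literals become constants. The recursive occurrence of $\chi$ contributes $g_x(t-1)$. A pair $(k,\chi')\in\mathsf{ch}(\chi)$ contributes $\mathsf{fp}(\chi',\rho_{m-t+o+k})$, which is $g_y(t)$ for the corresponding child $y$. Only $\wedge$ and $\vee$ connect these terms, so
$$g_x(t)\sim h_{x,t}\big(g_x(t-1),(g_y(t))_y\big)$$
for a monotone function $h_{x,t}$.

These gates form a program on $T_\psi$. If it computes $F$, then $\mathsf{fp}(\psi,\rho)\sim F\big((g_x(0))_x\big)$. So $F$ and the last $n$ letters of $\rho$ determine the state. ∎

**Theorem 4.3.** *There is an absolute constant $C\geq 1$ such that every formula $\varphi$ in negation normal form, with $n\ge2$ temporal subformulas and width $w$, satisfies*
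$$|S(\varphi)|\le2^{B},\qquad\text{where }B=\min\{2^n,\ 2^wn^C\}.$$

*Proof.* Theorem 2.1 gives the first term of the minimum, and also the second if $w\ge n$. Assume $w<n$. Then every skeleton has at most $n^2$ nodes. Lemma 4.2 and Theorem 3.8 give $\log|S(\psi)|=O(2^wn^{22})$ for every fixpoint subformula $\psi$.

If $|\rho|>n$, unfolding $\varphi$ by (1) shows that the class of $\mathsf{fp}(\varphi,\rho)$ is determined by the first $n+1$ letters of $\rho$ and the classes of $\mathsf{fp}(\psi,\rho_k)$ for $(k,\psi)\in\mathsf{top}(\varphi)$. There are at most $n(n+1)$ such pairs. Shorter traces contribute $2^{O(n^2)}$ states. Hence $\log|S(\varphi)|=O(2^wn^{24})$. ∎

## 5 On-the-fly LTL$_f$ Synthesis

### 5.1 Algorithm

The analysis in [16] multiplies the number of states by the number of letters, so Theorem 4.3 can be substituted into it directly. For completeness we give a simple procedure whose correctness needs only Theorem 2.1. It may explore states in any order, and it does not need to know the width.

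> **Algorithm 1.** Input: $(\varphi,\mathcal X,\mathcal Y)_{Moore}$.
>
> 1. Mark the initial state as discovered, and set $Win:=\emptyset$.
> 2. While the initial state is outside $Win$ and some discovered state is unexpanded:
>    - Expand one such state: compute its transitions and mark their targets as discovered.
>    - While some $Y$ secures $Win$ from an expanded state $s\notin Win$, add $s$ to $Win$ and store $Y$ as its move.
> 3. Return "Realizable" with the stored moves if the initial state is in $Win$. Otherwise return "Unrealizable".

### 5.2 Theoretical Analysis of the Algorithm

**Theorem 5.1.** *Let $\varphi$ be in negation normal form, with $n\ge2$ temporal subformulas and width $w$, and let $B=\min\{2^n,2^wn^C\}$.*

1. *Algorithm 1 computes at most $2^{|\mathcal X\cup\mathcal Y|}\cdot2^B$ transitions, and its total running time is $|\varphi|^{O(1)}2^{O(B)}$.*
2. *It returns "Realizable" iff $(\varphi,\mathcal X,\mathcal Y)_{Moore}$ is realizable. In that case the stored moves form a winning strategy.*

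*Proof.* Each state is expanded at most once, so Theorem 4.3 bounds the number of transitions. Represent states by their truth tables over $\mathsf{tcl}(\varphi)$. The successor on $\sigma$ is obtained by substituting $\mathsf{fp}(\chi,\sigma)$ for each variable $\chi$. Acceptance is decided by evaluating the table at $\{\chi\mid\sigma\models\chi\}$. Both operations take time $2^{O(n)}|\varphi|^{O(1)}$. The remaining work is polynomial in $2^n|S(\varphi)|$. Since $B\ge n$, (1) follows.

By induction on the insertions, $Win\subseteq SWin$. Whatever the input, a stored move takes an accepting transition or leads to a state inserted earlier. The stored moves therefore win from every state of $Win$. If the algorithm returns "Unrealizable", it has expanded all states and closed $Win$ under the rule defining $SWin$. Then $Win=SWin$, and Theorem 2.1 gives (2). ∎

**Corollary 5.2.** *For system-first specifications in negation normal form:*

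1. *realizability is in EXPTIME on every class of formulas of width $O(\log|\varphi|)$;*
2. *for arbitrary width, synthesis takes time $2^{2^{|\varphi|/4}|\varphi|^{O(1)}}\le2^{O(1.19^{|\varphi|})}$.*

*Proof.* Part (1) follows from $n\le|\varphi|$. For (2), a skeleton with $w$ leaves gives $w$ disjoint occurrences of fixpoint formulas. Each contains at least two leaves of the syntax tree. Since all operators have arity at most two, $|\varphi|\ge4w-1$. Formulas without fixpoint subformulas are covered by (1). Finally, $2^{1/4}<1.19$. ∎

## 6 Lower Bounds

We now show that no algorithm has a substantially better dependence on width. We use the standard encoding of alternating computations as synthesis games [15], arranged so that each address bit costs about one unit of width.

**Lemma 6.1.** *Fix a one-tape alternating Turing machine $M$. Suppose that on a word $\alpha$ it stays within the first $s2^j$ cells, where $s\ge\max(1,|\alpha|)$ and $j\ge0$. In time polynomial in $s+j$, one can construct a system-first specification of width at most*
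$$\max\{1,\ j+\lceil\log(j+1)\rceil\}$$
*that is realizable iff $M$ accepts $\alpha$.*

*Proof.* We may assume that the initial state is existential and that every configuration has two successors, possibly equal. Halting configurations repeat forever. Write configurations as words over a fixed alphabet $\Delta$, with the state attached to the scanned symbol.

A pair of bits $(d,d')$ selects successor $d$ of an existential configuration and successor $d'$ of a universal one. Cell $i$ of that successor is then a fixed function $\nu(c_{i-1},c_i,c_{i+1},d,d')$ of the old cells and these bits. Cells beyond the ends count as blank.

*Variables.* The outputs encode a $j$-bit address $y$, symbols $c_0,\dots,c_{s+1}\in\Delta$, and bits $b,d,d',end$. Every bit pattern for a symbol denotes some member of $\Delta$. The inputs are a bit $x$ and a $j$-bit address $z$. Write $lo$ for $y=0$, $hi$ for $y=2^j-1$, and $\nu_i$ for $\nu(c_{i-1},c_i,c_{i+1},d,d')$.

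A configuration occupies a *segment* of $2^j$ letters. Each letter carries $s$ cells $c_1,\dots,c_s$ and their two neighbours. The bit $b$ is the parity of the segment.

*Format.* Let
$$Form=lo\wedge(b=0)\wedge(hi\,\mathcal R\,init)\wedge\mathcal G\,loc\wedge\mathcal F\,acc .$$
The propositional formula $init$ says that $c_1,\dots,c_s$ are the first $s$ cells of the initial configuration if $lo$ holds, and are blank otherwise. The propositional formula $acc$ says that one of $c_1,\dots,c_s$ carries an accepting state. The formula $loc$ uses only Boolean and Next operators, and says the following.

- The flag $end$ holds exactly at the last position, and it implies $hi$.
- If $lo$ holds then $c_0$ is blank, and if $hi$ holds then $c_{s+1}$ is blank.
- If there is a next position, its address is $y+1$ modulo $2^j$.
- If there is a next position and $hi$ holds, then $b$ flips and the next $d'$ equals the current $x$.
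- If $hi$ fails, then $b,d,d'$ are unchanged at the next position, and the next $(c_0,c_1)$ equals the current $(c_s,c_{s+1})$.

*Comparing addresses.* Let $e(y)$ be the Berger code of $y$ [4], that is, $y$ followed by the binary representation of its number of zeros. It has $k=j+\lceil\log(j+1)\rceil$ bits. If $e(y)\le e(z)$ coordinatewise, then $y\le z$ and $y$ has no more zeros than $z$, so $y=z$. Each bit $e_h$ has a propositional formula constructible in polynomial time, by carry-save addition. Put
$$match=\bigwedge_{h=1}^k\Big(\neg e_h(y)\vee\mathcal F\big(end\wedge e_h(z)\big)\Big).$$
On a trace satisfying $Form$, this holds exactly where $y$ equals the last value $z^*$ of $z$.

*Comparing configurations.* For $\pi\in\{0,1\}$, $i\in[1,s]$ and $\gamma\in\Delta$, let
$$test=(b=\pi\wedge\nu_i\ne\gamma)\vee(b\ne\pi\wedge c_i=\gamma),$$
and let $Check_{\pi,i,\gamma}$ be
$$\mathcal G\Big((lo\wedge b=\pi)\to\Big[\neg(hi\wedge b\ne\pi)\ \mathcal U\ \big((end\wedge b=\pi)\vee(match\wedge test)\big)\Big]\Big).$$
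Let $\varphi$ be the conjunction of $Form$ and all these checks. In the checks, only propositional formulas are negated. So $\varphi$ has a negation normal form of polynomial length and width at most $\max(1,k)$.

Assume $Form$, and evaluate the Until at the start of a segment of parity $\pi$. It holds if this segment is the last one. Otherwise its witness must lie in this segment or the next. It then holds iff, at address $z^*$, either $\nu_i\ne\gamma$ in this segment or $c_i=\gamma$ in the next. So the checks together say that every two consecutive segments obey $\nu$ at address $z^*$.

*Correctness.* Suppose that $M$ accepts. The system writes the true computation, taking $d'$ from the environment and choosing $d$ by a winning existential strategy. It raises $end$ on the last letter of the first accepting configuration. This trace satisfies $\varphi$ for every $z^*$.

Suppose that $M$ does not accept. The universal player then has a strategy that avoids accepting configurations. The environment follows it as long as the segments are correct. It can do so because, on the last letter of a segment, it knows the true successor configuration before choosing $x$.

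Only the prefix ending at the first occurrence of $end$ can satisfy $Form$. If it does, it contains an accepting state, so two consecutive segments violate $\nu$ at some address. The environment moves second in the last round and chooses this address as $z^*$. Then a check fails. ∎

**Theorem 6.2.** *For system-first specifications in negation normal form:*

1. *realizability for formulas of width one is EXPTIME-complete;*
2. *if $f(w)=2^w/w^{\omega(1)}$, then no deterministic algorithm decides realizability for all formulas in time $2^{f(w)|\varphi|^{O(1)}}$.*

*Proof.* We use the identity $\mathrm{ASPACE}(S)=\mathrm{DTIME}(2^{O(S)})$ for $S(N)\ge\log N$ [6]. For (1), membership is Corollary 5.2. Hardness follows from Lemma 6.1 with $j=0$ and $s$ polynomial in the input length.

For (2), the time hierarchy theorem gives a language $L$ decidable in time $O(2^{2^N})$ but not in time $O(2^{2^{N-1}})$, where $N$ is the input length. An alternating machine decides $L$ in space $O(2^N)$. Apply Lemma 6.1 with $j=N$ and $s=O(N)$. The resulting formula has length $N^{O(1)}$ and width $w\le k=N+\lceil\log(N+1)\rceil$.

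For every constant $A$ and all $1\le w\le k$, we have $f(w)=O(2^k/k^A)=O(2^N/N^{A-1})$. Taking $A$ large enough shows that the supposed algorithm decides $L$ in time $2^{o(2^N)}$, a contradiction. ∎

## 7 Related Work

**On-the-fly LTL$_f$ Synthesis.** The closest work is [16], whose main bound Theorem 5.1 sharpens. Duret-Lutz et al. [10] represent the progression automaton by multi-terminal decision diagrams and solve its game by back-propagation. Algorithm 1 is a plain version of that scheme. Their state bound is doubly exponential in the number of subformulas, as is the bound of Alon et al. [1] for partial observability.

**Fragments with Lower Complexity.** Earlier work lowers the complexity by restricting which operators occur and how they combine. Examples are the fragments of Alur and La Torre [2], extended bounded response LTL [7], and pure-past LTL [8]. On the other hand, LTL games using only $\mathcal F$ and $\mathcal G$ are already 2EXPTIME-hard [3]. Bounded width allows all future operators, in any order and to any depth. The delay by $n$ letters in Lemma 4.2 follows the known idea of postponing the evaluation of bounded-future operators [7, 14].

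**Planar Monotone Circuits.** A tree program on a path is a planar monotone circuit. Beynon and Buckle [5] characterized the functions computed by such circuits, and we make no claim of novelty for the path case of Theorem 3.8. Following the boundaries between zeros and ones, as in Lemma 3.5, is a familiar way to evaluate these circuits [11, 12]. Kuhtz and Finkbeiner [13] connected them to LTL in order to check a given trace. Our argument counts functions over all traces and allows arbitrary branching.

## 8 Concluding Remarks

On-the-fly LTL$_f$ synthesis takes time $2^{2^w|\varphi|^{O(1)}}$ on formulas of width $w$, and the factor $2^w$ is optimal up to a polynomial. The gain concerns formulas whose width is well below $n$. Repeated subformulas can make $w$ exceed $n$, in which case our minimum returns the bound of [16].

Three questions remain. First, our polynomial has large degree, so the result is asymptotic, and its true degree is open. Second, a finer notion of width might avoid charging repeatedly for subformulas shared between different parents. Third, we do not know whether the same bound holds for LTL synthesis over infinite traces.

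## References

[1] N. Alon, S. Chakraborty, A. Duret-Lutz, D. Fried, L. M. Tabajara, M. Y. Vardi, S. Zhu. On-the-fly LTLf synthesis under partial observability. arXiv:2604.26688, 2026.

[2] R. Alur, S. La Torre. Deterministic generators and games for LTL fragments. *ACM Transactions on Computational Logic* 5(1), 2004.

[3] R. Alur, S. La Torre, P. Madhusudan. Playing games with boxes and diamonds. *CONCUR*, 2003.

[4] J. M. Berger. A note on error detection codes for asymmetric channels. *Information and Control* 4(1), 1961.

[5] M. Beynon, J. Buckle. On the planar monotone computation of Boolean functions. *Theoretical Computer Science* 53, 267–279, 1987.

[6] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.

[7] A. Cimatti, L. Geatti, N. Gigante, A. Montanari, S. Tonetta. Reactive synthesis from extended bounded response LTL specifications. *FMCAD*, 2020. arXiv:2008.05335.

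[8] G. De Giacomo, A. Di Stasio, F. Fuggitti, S. Rubin. Pure-past linear temporal and dynamic logic on finite traces. *IJCAI*, 2020.

[9] G. De Giacomo, M. Y. Vardi. Synthesis for LTL and LDL on finite traces. *IJCAI*, 2015.

[10] A. Duret-Lutz, S. Zhu, N. Piterman, G. De Giacomo, M. Y. Vardi. Engineering an LTLf synthesis tool. *CIAA*, 2025. arXiv:2507.02491.

[11] P. W. Dymond, S. A. Cook. Complexity theory of parallel time and hardware. *Information and Computation* 80(3), 1989.

[12] L. M. Goldschlager. A space efficient algorithm for the monotone planar circuit value problem. *Information Processing Letters* 10(1), 1980.

[13] L. Kuhtz, B. Finkbeiner. LTL path checking is efficiently parallelizable. *ICALP*, 2009.

[14] O. Maler, D. Nickovic, A. Pnueli. On synthesizing controllers from bounded-response properties. *CAV*, 2007.

[15] R. Rosner. *Modular Synthesis of Reactive Systems*. PhD thesis, Weizmann Institute of Science, 1992.

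[16] S. Xiao, Y. Li, S. Zhu, J. Sun, J. Li, G. Pu, M. Y. Vardi. On-the-fly synthesis for LTL over finite traces: An efficient approach that counts. arXiv:2408.07324, 2024.
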